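# A Cubic Law for the Stereoselectivity of Ideal Disordered Peptides in Weak Receptor Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A disordered peptide and its mirror image can bind the same protein with nearly equal affinity. We determine how large the difference can be for an ideal flexible chain: residues are independent, the sequence is arbitrary, and distant residues do not exclude each other. Suppose that a receptor acts on each atom of an $N$-residue chain through a potential of size at most $u\,k_BT$, where $1/N\le u\le1$. The potentials may be arbitrarily rough and may differ from atom to atom. We prove that the binding free energies of the two enantiomers differ by at most $CNu^3\log^6N$, in units of $k_BT$. For small $u$, an explicit flexible chain attains order $Nu^3$, whereas a rigid ligand can attain $Nu-O(\log N)$. Thus, for $u=N^{-\gamma}$ with $1/3<\gamma<1$, binding can become arbitrarily tight while stereoselectivity vanishes, and the exponent $1/3$ is optimal. We also treat a fixed number of binding motifs with bounded energy, separated by linkers of length $m$. Motifs with one, two or three contact atoms give selectivity at most $e^{-cm}$, $m^{-1}$ and $m^{-1/2}$, up to logarithms. Both powers are attained, and four contact atoms can give selectivity independent of $m$.

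## 1 Introduction

Mirror-image peptide design starts from the premise that an L-protein responds differently to a peptide and to its enantiomer. Yang et al. [1] built a chirality-aware generative model on this premise and used it to design a D-peptide binder of CD38. They then found that the L-enantiomer of their design binds with comparable affinity, and suggested conformational disorder as a cause. Newcombe et al. [2] had observed the same effect systematically: complexes that stay disordered are insensitive to chirality, and sensitivity increases with folding upon binding. Weak binding is not the explanation, since disordered complexes can be extremely tight [3].

These observations raise a question that precedes the choice of any architecture. *How different can hetero-chiral and homo-chiral binding be when the ligand stays flexible?* Where the difference is small, homo-chiral affinities transfer to the hetero-chiral setting, and no design method can produce a stereospecific binder.

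We answer this question, up to logarithms, for ideal chains in two standard regimes of binding. The model has independent residues and no excluded volume between distant residues. Our contributions are:

(1) **A cubic law.** If every atom feels a potential of size at most $u\ge1/N$, the stereoselectivity is $O(Nu^3\log^6N)$. The total energy $Nu$ may be arbitrarily large, and the potentials need no regularity. An explicit chain shows that $Nu^3$ cannot be improved.

(2) **A contact rule.** If binding is concentrated in well-separated motifs, we bound the selectivity by the number of contact atoms per motif and the linker length. The powers of the linker length are optimal.

(3) **Applicability to backbones.** Our flexibility assumption holds for independent-residue polypeptides with fixed bond geometry and continuous Ramachandran distributions.

## 2 Related Works

**Contact rules.** The three-point model of Easson and Stedman [4] and the four-location model of Mesecar and Koshland [5] count the contacts needed to distinguish rigid enantiomers. Salem et al. [6] studied how rotational averaging suppresses chiral discrimination. Harris, Kamien and Lubensky [7] analyzed the pseudoscalars that measure molecular chirality. The elementary fact that a pseudoscalar needs three vectors underlies these works and ours. We know of no earlier bound on the selectivity of a long flexible ligand that is uniform over receptors.

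**Chirality in generative models.** The theory in [1] concerns the latent codes of enantiomers and the stability of the sampler. Our results concern the binding free energy itself and apply to every design method.

**Ideal chains.** The independent-residue model is Flory's [8]. It is a random walk on $SE(3)$, for which central and local limit theorems are known [9]. These theorems describe the free chain. In our setting the bound ensemble can differ from the free one by a factor exponential in $Nu$.

**Techniques.** We use Nummelin's splitting construction [10], Hoeffding's inequality for sampling without replacement [11], and Cramér's exponential tilting. Expanding a weak potential over a random set of marked sites is a familiar device from pinning models. Our control of the bound chain across dyadic scales is related to the logarithmic velocity bounds of Khanin, Khmelev and Sobolevskii [12] for minimizers in bounded time-dependent potentials.

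## 3 Method

### 3.1 Preliminary

Residue $i\ge1$ is a random tuple $(t_i,R_i,z_{i,1},\dots,z_{i,s})$, with $R_i\in SO(3)$ and $|t_i|,|z_{i,a}|\le1$. Residues are independent and may have different laws. Start at a point $y_0$ with a Haar-distributed frame $O_0\in SO(3)$, and put

$$y_i=y_{i-1}+O_{i-1}t_i,\qquad O_i=O_{i-1}R_i,\qquad x_{i,a}=y_{i-1}+O_{i-1}z_{i,a}.$$

The points $x_{i,a}$ are the *sites*, or atoms. For convenience the chain is infinite, but only finitely many sites carry energy. Let $\mathbb P_L$ be its law, and let $\mathbb P_D$ be the image of $\mathbb P_L$ under inversion through $y_0$.

For a bounded energy $H$, measured in units of $k_BT$, define

$$Z_\sigma=\mathbb E_\sigma e^{-H}\quad(\sigma=L,D),\qquad S(H)=\log Z_L-\log Z_D .$$

The *stereoselectivity* $S$ is the difference between the binding free energies of the enantiomers. Inverting the receptor changes its sign.

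A uniform bound on $Z_L/Z_D$ passes to mixtures. Our upper bounds therefore also cover a receptor with its own conformational ensemble, and a starting point $y_0$ distributed over a binding region.

**Assumption 3.1 (Flexibility).** There are $b\ge1$, $\varepsilon>0$ and a smooth, compactly supported, radial probability density $\nu$ on $\mathbb R^3$ with the following property. The rigid motion $(t,R)$ obtained by composing any $b$ consecutive residues has a law that dominates $\varepsilon\,\nu(t)\,dt\,dR$, where $dR$ is Haar probability measure.

Unless stated otherwise, positive constants $c,C$ depend only on $s,b,\varepsilon,\nu$.

**Proposition 3.2 (Polypeptides are flexible).** *Consider independent residues from a finite alphabet, with common bond lengths, common nondegenerate bond angles and a fixed peptide torsion. Suppose that, for each type, the law of $(\phi,\psi)$ dominates a positive multiple of Lebesgue measure on some nonempty open set. Then Assumption 3.1 holds, with constants independent of the sequence.*

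### 3.2 Stereoselectivity in weak fields

A *field of strength $u$* on $N$ residues is an energy

$$H=\sum_{i=1}^N\sum_{a=1}^sV_{i,a}(x_{i,a}),$$

where the functions $V_{i,a}:\mathbb R^3\to[-u,u]$ are measurable.

**Theorem 3.3 (Cubic law).** *Under Assumption 3.1, for $N\ge2$ and $1/N\le u\le1$, every field of strength $u$ satisfies*

$$|S(H)|\le C\,Nu^3\log^6N .$$

**Theorem 3.4 (Sharpness).** *There are a chain satisfying Assumption 3.1 and constants $c,u_0>0$ with the following property. For all $0<u\le u_0$ and $N\ge1/u$, some field of strength $u$ has $S(H)\ge cNu^3$.*

**Corollary 3.5 (Tight binding without selectivity).** *Let $u=N^{-\gamma}$ and $N\to\infty$.*

1. *If $1/3<\gamma<1$, then for every chain satisfying Assumption 3.1, $S\to0$ uniformly over fields of strength $u$. Nevertheless, a well of depth $u$ and radius $C\sqrt N$ gives $\log Z_L,\log Z_D\ge cN^{1-\gamma}$.*
2. *If $0<\gamma\le1/3$, the chain of Theorem 3.4 admits fields with $S\ge c$.*

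*Proof.* Only the assertion about the well needs an argument. Increments on opposite sides of a free block (Appendix A.1) are conditionally uncorrelated. Their correlations thus decay exponentially, and $\mathbb E|x_{i,a}-y_0|^2\le CN$ for $i\le N$. On average, at least half of the sites lie in a sufficiently large well centered at $y_0$. Jensen's inequality gives $\log Z_\sigma\ge sNu/2$. ∎

### 3.3 Stereoselectivity with strong anchors

A *motif* is a set of sites. Consider $M$ motifs lying in disjoint intervals of residues. Assume that at least $m$ residues precede the first interval and separate consecutive intervals. Let $H$ be any measurable function of the motif sites with $\sup H-\inf H\le h$, and put

$$\Gamma=h+\log(2Mm).$$

**Theorem 3.6 (Contact rule).** *Suppose that Assumption 3.1 holds, $m\ge C\Gamma^3$, and every motif has at most $j$ sites. Then*

$$|S(H)|\le\begin{cases}e^{-cm},&j=1,\\ CM\,\Gamma^3\,m^{-1},&j=2,\\ CM\,\Gamma^{3/2}\,m^{-1/2},&j=3.\end{cases}$$

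*For the chain of Theorem 3.4 and all large $m$, there are examples with $M\le3$ and $h\le\log3$ in which $|S|$ is at least $c/m$ for $j=2$, at least $c/\sqrt m$ for $j=3$, and at least $c$ for $j=4$.*

### 3.4 The mechanism

**Lemma 3.7 (Two vectors carry no chirality).** *If the law of $(v,v')\in(\mathbb R^3)^2$ is $SO(3)$-invariant, then $(-v,-v')$ has the same law.*

*Proof.* A half-turn about an axis perpendicular to both vectors maps $(v,v')$ to $(-v,-v')$. The Haar average of a test function depends only on the $SO(3)$-orbit. ∎

Flexibility splits the chain into short, independently oriented bodies. A body with one contact enters the energy through two vectors, so its handedness is invisible. A body with two contacts has a third vector. Its handedness is visible only through both adjacent linkers, and each linker of length $m$ attenuates the signal by $m^{-1/2}$.

A field of strength $u$ is equivalent to random contacts at density of order $u$. Double contacts then occur at rate $u^2$ and contribute about $u$ each. Triple contacts occur at rate $u^3$. This accounts for the cubic law.

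The main difficulty is that this picture must hold in the *bound* ensemble, which may be exponentially unlikely for the free chain. Proposition A.3 shows that a weak field cannot create long stiff or strongly stretched segments.

## 4 Examples

**A rigid ligand.** Let each residue contain the same non-coplanar tetrahedron of four sites, and let the whole ligand be rigid. Fix a reference pose. Give each site a well of depth $u$ and small fixed radius around its reference position.

A set of orientations of measure at least $cN^{-3}$ puts every L-site in its well. No D-residue can occupy all four of its wells, because its signed volume has the wrong sign. Hence $S\ge Nu-C\log N$.

**A flexible ligand.** The lower bounds in Theorems 3.4 and 3.6 use the following chain. Each residue has non-coplanar sites $z_0=0,z_1,z_2,z_3$ in the ball of radius $1/4$. Its step is $t=z_3+U$, where $U$ is uniform in the ball of radius $1/2$. Its rotation $R$ is independent and Haar-distributed. Assumption 3.1 holds with $b=1$.

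Put $v_l=z_l-z_{l-1}$ and, for Haar-distributed $O$, define

$$\chi(\alpha_1,\alpha_2,\alpha_3)=\mathbb E\exp\Big(i\sum_{l=1}^3\alpha_l\,e_l\cdot Ov_l\Big).$$

Inversion conjugates $\chi$. By Lemma 3.7, the analytic function $\operatorname{Im}\chi$ vanishes whenever one $\alpha_l$ is zero. Also, $\mathbb E\prod_l(e_l\cdot Ov_l)=\det(v_1,v_2,v_3)/6$. Therefore

$$\operatorname{Im}\chi=\alpha_1\alpha_2\alpha_3\Big(-\tfrac16\det(v_1,v_2,v_3)+O(|\alpha|^2)\Big).$$

We can thus fix $\alpha_*>0$ such that

$$|\operatorname{Im}\chi|\ge c\,\alpha_1\alpha_2\alpha_3\qquad\text{on }[0,\alpha_*]^3.\tag{1}$$

Appendix A.6 constructs receptors that detect this term.

## 5 Conclusion and Discussion

For ideal flexible chains in weak fields, affinity can be linear in the contact energy while stereoselectivity is at most cubic, up to logarithms. In this regime, homo-chiral binding free energies predict hetero-chiral ones with the error in Theorem 3.3. For binding through a fixed number of distant motifs with bounded energy, selectivity that survives long linkers requires four contact atoms in one motif.

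The model has limits. It omits self-avoidance between distant residues, and Theorem 3.3 does not allow a hard receptor core. We do not claim the same exponents when these effects are present. The lower bound in Theorem 3.4 uses an artificial chain and site-specific potentials, and we do not know whether the logarithms are necessary. Finally, the constants from Proposition 3.2 are not numerically useful for a ten-residue peptide. The results give a mechanism consistent with the observation in [1], but do not predict that measurement.

## A Theory Details

### A.1 Setup and notation

Group the residues into consecutive *blocks* of $b$ residues. By Assumption 3.1, we may enlarge the probability space with independent *flags*. Each block is flagged *free* with probability $\varepsilon$, and the motion of a free block has law $\nu(t)\,dt\,dR$.

Let $U_k$ be the displacement across block $k$ in the laboratory frame. Since $\nu$ is radial, the following variables are independent, given the flags:

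- the displacements $U_k$ of the free blocks, each with density $\nu$;
- $O_0$ and the frames at the ends of the free blocks, each Haar-distributed;
- the internal coordinates of the non-free blocks.

The interior of a free block is drawn last, given its displacement and its two end frames. Every block has $|U_k|\le b$.

Suppose that only certain *sites of interest* matter. Choose a set of free blocks containing none of them, and call these blocks *joints*. The stretches between joints are *bodies*.

Given the flags, the difference vectors within a body have an $SO(3)$-invariant law. They are independent of the other bodies and of the joint displacements. Passing to $\mathbb P_D$ inverts every body and leaves the law of the joint displacements unchanged.

A body with $k$ sites of interest affects their positions, and all later positions, through $k+1$ vectors. For $k\ge1$ these are:

- the entry vector $A$, from the start of the body to its first site;
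- the $k-1$ vectors between consecutive sites, collectively denoted $d$;
- the exit vector $B$, from its last site to the end of the body.

By Lemma 3.7, **for $k\le1$ these vectors have the same law for both enantiomers.**

For an interval $I$ of blocks, let $J(I)$ be the number of free blocks in $I$, and let $w(I)$ be the sum of their displacements. Write $q_J=\nu^{*J}$.

### A.2 Local comparison of enantiomers

**Lemma A.1.** *There are $\delta,J_0>0$ such that, for $J\ge J_0$ and $|w|\le\delta J$, we have $q_J(w)>0$ and*

$$|\nabla\log q_J(w)|\le C\big(|w|/J+J^{-1/2}\big).$$

*Proof.* Put $\Lambda(\theta)=\log\int e^{\theta\cdot x}\nu(x)\,dx$ and $\nu_\theta=e^{\theta\cdot x-\Lambda(\theta)}\nu$. Uniformly for $|\theta|\le1$,

$$|\widehat\nu_\theta(k)|\le e^{-c|k|^2}\quad(|k|\le1),\qquad |\widehat\nu_\theta(k)|\le\min(1-c,\,C/|k|)\quad(|k|\ge1).$$

For large $J$, Fourier inversion therefore gives $\|\nabla\nu_\theta^{*J}\|_\infty\le CJ^{-2}$. It also gives the local limit

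$$J^{3/2}\nu_\theta^{*J}(J\nabla\Lambda(\theta))\longrightarrow\big((2\pi)^3\det\nabla^2\Lambda(\theta)\big)^{-1/2},$$

uniformly in $\theta$.

We have $\nabla\Lambda(0)=0$, and $\nabla^2\Lambda(0)$ is positive definite. For small $\delta$ we can thus choose $\theta$ with $\nabla\Lambda(\theta)=w/J$ and $|\theta|\le C|w|/J\le1$. With this $\theta$ fixed, take the logarithmic derivative of

$$q_J(z)=e^{J\Lambda(\theta)-\theta\cdot z}\,\nu_\theta^{*J}(z)$$

at $z=w$. ∎

**Lemma A.2.** *Consider a body with two or three sites of interest, whose entry and exit vectors satisfy $|A|,|B|\le\lambda$ with $\lambda\ge1$. Let $w_\pm$ have densities $q_{J_\pm}$ and be independent of each other and of the body. Put $r_-=A+w_-$ and $r_+=B+w_+$.*

*There is a constant $C_0$ with the following property. At every point where*

$$C_0\lambda\big(|r_\pm|/J_\pm+J_\pm^{-1/2}\big)\le\eta_\pm\le\tfrac18,$$

*the ratio of the D-density to the L-density of $(r_-,d,r_+)$ is at least*

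$$1-4\eta_-\eta_+\quad\text{(two sites)},\qquad 1-2(\eta_-+\eta_+)\quad\text{(three sites)}.$$

*Proof.* In both cases $d$ has the same law for the two enantiomers, by Lemma 3.7. We take densities with respect to this law and Lebesgue measure in $r_\pm$.

For large $C_0$, Lemma A.1 applies on the balls of radius $\lambda$ around $r_\pm$. Hence

$$q_{J_\pm}(r_\pm-v)=q_{J_\pm}(r_\pm)\big(1+\xi_\pm(v)\big),\qquad|\xi_\pm(v)|\le\eta_\pm\quad(|v|\le\lambda).$$

The density for enantiomer $\sigma$ is

$$q_{J_-}(r_-)\,q_{J_+}(r_+)\;\mathbb E_\sigma\big[(1+\xi_-(A))(1+\xi_+(B))\,\big|\,d\big].$$

The conditional expectation lies between $(1-\eta_-)(1-\eta_+)$ and $(1+\eta_-)(1+\eta_+)$. This proves the bound for three sites.

For two sites, Lemma 3.7 also applies to $(A,d)$ and to $(B,d)$. Only the term $\xi_-(A)\xi_+(B)$ can therefore depend on $\sigma$. The two conditional expectations differ by at most $2\eta_-\eta_+$, and each is at least $(7/8)^2$. ∎

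### A.3 The bound chain stays flexible

Let $H$ be a field of strength $u$. Put $n=\lceil N/b\rceil$ and $\mathbb Q=Z_L^{-1}e^{-H}\mathbb P_L$, on the space that includes the flags.

We use one observation repeatedly. If a $\sigma$-field $\mathcal G$ determines all sites outside a set of $\ell$ blocks, then

$$\mathbb Q(\,\cdot\mid\mathcal G)\le e^{2sb\ell u}\,\mathbb P_L(\,\cdot\mid\mathcal G).\tag{2}$$

**Proposition A.3.** *There are constants $C_1,\delta_0>0$ with the following property. Suppose $N\ge2$, $u\ge1/N$ and $\sqrt u\log N\le\delta_0$, and put $\ell_0=\lceil C_1\log N\rceil$. With $\mathbb Q$-probability at least $1-N^{-3}$, every interval $I=(a,a+\ell]$ with $0\le a\le n$ and $\ell\ge\ell_0$ satisfies*

$$J(I)\ge\frac{\varepsilon\ell}2,\qquad\frac{|w(I)|}{J(I)}\le C\Big(\sqrt u\log N+\sqrt{\frac{\log N}{\ell}}\Big).\tag{3}$$

*Proof.* Taking $\delta_0$ small forces $N$ to be large and $u$ to be small. For fixed $a$, write $J_\ell$ and $w_\ell$ for the quantities associated with $(a,a+\ell]$. Put $v_\ell=w_\ell/J_\ell$ whenever $J_\ell\ge1$.

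**Step 1 (Compare neighboring scales).** Condition on the flags, on all sites outside $(a,a+2\ell]$, and on the multiset of free-block displacements in this interval. Outside sites depend on these displacements only through their sum. Under $\mathbb P_L$, their order is therefore uniformly random.

Hoeffding's inequality without replacement, applied to each coordinate, bounds the conditional probability that $|v_\ell-v_{2\ell}|>t$ by $6e^{-cJ_\ell t^2}$. By (2),

$$|v_\ell-v_{2\ell}|\le C\sqrt{(u\ell+\log N)/J_\ell}\tag{4}$$

whenever $J_\ell\ge1$, except on an event of $\mathbb Q$-probability at most $N^{-7}e^{-u\ell}$.

For $\ell\ge n$, use $\mathbb Q\le e^{2sNu}\mathbb P_L$ and Hoeffding's inequality for independent centered vectors. With the same exceptional probability,

$$|v_\ell|\le C\sqrt{(u\ell+\log N)/J_\ell}.\tag{5}$$

Summing over $a$ and $\ell$, the total exceptional probability is at most $4N^{-5}$. From now on we work outside these exceptions.

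**Step 2 (Many free blocks imply little stretching).** Suppose that $J_{\ell'}\ge\varepsilon\ell'/2$ for every $\ell'\ge\ell$. Apply (4) at $\ell,2\ell,4\ell,\dots$ until the length reaches $n$, and then apply (5). There are $O(\log N)$ terms, so

$$|v_\ell|\le C\big(\sqrt u\log N+\sqrt{\log N/\ell}\big).\tag{6}$$

This constant does not depend on $C_1$ or $\delta_0$. It remains to prove the first inequality in (3).

**Step 3 (The longest deficient interval is followed by a slack one).** Suppose that the first inequality in (3) fails for some $\ell\ge\ell_0$. Take the largest such $\ell$. It exists almost surely, by the law of large numbers and $\mathbb Q\ll\mathbb P_L$. Maximality implies that block $a+\ell+1$ is free.

For a large integer constant $K\ge16/\varepsilon$, put

$$I_1=(a,a+\ell+1],\qquad I_2=(a+\ell+1,a+K\ell].$$

Let $Y$ be the total displacement across $I_1$, so that $|Y|\le2b\ell$. Put $J=J(I_2)$ and $T=Y+w(I_2)$. Maximality and (6), applied at length $K\ell$, give

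$$J\ge\varepsilon K\ell/4,\qquad|T|+2b\ell\le\kappa J,\qquad\kappa=C\big(\delta_0+C_1^{-1/2}+K^{-1}\big).\tag{7}$$

We can make $\kappa$ as small as we wish by choosing $K$, then $C_1$, then $\delta_0$.

**Step 4 (A slack interval can absorb a resampling).** Now fix deterministic $a$ and $\ell\ge\ell_0$. Let $\mathcal G$ record the following data:

- the configuration up to block $a$;
- the flags after block $a+\ell$, and the end frames of the free blocks among them;
- the internal coordinates of the non-free blocks of $I_2$;
- the vector $T$;
- the configuration after $I_2$, relative to its starting point.

Consider the $\mathcal G$-measurable event on which block $a+\ell+1$ is free and (7) holds. On this event, $\mathcal G$ determines every site outside $I_1\cup I_2$.

Under $\mathbb P_L$, the end frame of $I_1$ is independent of $Y$ and of the flags in $(a,a+\ell]$. The conditional law of $Y$ and these flags is therefore their free law, reweighted by $q_J(T-Y)$. Here the free law is conditioned only on the configuration up to block $a$ and on block $a+\ell+1$ being free.

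By Lemma A.1 and (7), the logarithm of this weight varies by at most

$$C\ell\big(\kappa+J^{-1/2}\big)\le\varepsilon\ell/32 .$$

The exponent in (2) is at most $2sbK\ell u\le\varepsilon\ell/32$. Under the free law, Chernoff's inequality bounds the probability of $J_\ell<\varepsilon\ell/2$ by $e^{-\varepsilon\ell/8}$. Hence, on the event under consideration,

$$\mathbb Q(J_\ell<\varepsilon\ell/2\mid\mathcal G)\le e^{-\varepsilon\ell/16}.$$

For large $C_1$, the sum over $a\le n$ and $\ell\ge\ell_0$ is at most $N^{-4}$. Together with Steps 1–3, this proves (3). ∎

### A.4 Proof of the cubic law

If $\sqrt u\log N>\delta_0$, the trivial bound suffices:

$$|S|\le2sNu\le2s\delta_0^{-4}Nu^3\log^4N .$$

We may therefore assume the hypotheses of Proposition A.3. Let $\mathcal T$ be the event on which (3) holds.

**Step 1 (Replace the field by random contacts).** Put

$$p=e^{2u}-1,\qquad f_{i,a}(x)=1+\frac{e^{u-V_{i,a}(x)}-1}{p}\in[1,2].$$

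Independently *mark* each site of the first $N$ residues with probability $p$. Since $1-p+pf_{i,a}=e^{u-V_{i,a}}$,

$$Z_\sigma=e^{-sNu}\,\mathbb E_\sigma W,\qquad W=\prod_{\text{marked }(i,a)}f_{i,a}(x_{i,a}).$$

Extend $\mathbb Q$ to the marks by giving it density proportional to $W$. This preserves its original marginal. Given the conformation and the flags, marks are independent under $\mathbb Q$, each with probability at most $2p$. Thus any $k$ distinct sites are all marked with probability at most $(2p)^k$.

**Step 2 (Classify the bodies).** Take the marked sites as the sites of interest. Take every free block without a mark as a joint.

Consider a body with exactly two marks, in blocks $k_-\le k_+$. Let $g_-$ be the distance from $k_-$ to the preceding marked block, or $g_-=k_-$ if there is none. Let $g_+$ be the distance from $k_+$ to the next marked block, or $g_+=n$ if there is none. For a large constant $C_2$, put

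$$\eta_\pm=C_2\log^2N\,\big(\sqrt u+g_\pm^{-1/2}\big).$$

Call the body *regular* if both numbers are at most $1/8$.

Erase the marks of every non-regular body that has at least two marks, without changing the joints. Let $W'$ be the product of the remaining factors. Then

$$2^{-\#\text{erased}}\,W\le W'\le W.\tag{8}$$

**Step 3 (Compare the laws of the remaining marks).** Condition on the marks and flags. We need only consider flags that satisfy the first inequality in (3).

For a regular body, let $I_-$ consist of the $\lfloor g_-/3\rfloor$ blocks just before $k_-$. Let $I_+$ consist of the $\lfloor g_+/3\rfloor$ blocks just after $k_+$. These windows contain no marks, and the windows of different bodies are disjoint. For large $C_2$, each has length at least $\ell_0$. Put

$$r_-=A+w(I_-),\qquad r_+=B+w(I_+).$$

The weight $W'$ is a function of the following independent variables:

- the triple $(r_-,d,r_+)$ for each regular body;
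- two vectors for each body with one mark;
- one vector for each other body;
- the displacements of the joints outside the windows.

Only the first kind has a law that depends on the enantiomer.

Every run of non-free blocks that starts by block $n+1$ has length less than $\ell_0$. So the entry and exit vectors of a regular body are bounded by $\lambda=C\log N$, for every conformation with these flags. On $\mathcal T$, (3) gives $J(I_\pm)\ge cg_\pm$ and

$$C_0\lambda\left(\frac{|r_\pm|}{J(I_\pm)}+J(I_\pm)^{-1/2}\right)\le C\log^2N\,\big(\sqrt u+g_\pm^{-1/2}\big).$$

Choose $C_2$ larger than this constant. By Lemma A.2, each regular body then contributes a density ratio of at least

$$1-4\eta_-\eta_+\ge e^{-4(\eta_-^2+\eta_+^2)}.$$

A non-regular body with two marks costs a factor of at most $4$ in (8). This cost is at most $e^{C(\eta_-^2+\eta_+^2)}$, because one of its $\eta_\pm$ exceeds $1/8$.

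Use $\mathbb E_DW\ge\mathbb E_DW'$, change measure, and restrict the resulting nonnegative integrand to $\mathcal T$. We obtain

$$\frac{Z_D}{Z_L}\ge\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal T}e^{-X}\big],\qquad X=X_3+C\sum_{\text{two-mark bodies}}(\eta_-^2+\eta_+^2).\tag{9}$$

Here $X_3$ counts the marks in bodies that have at least three marks.

**Step 4 (Count close marks).** On $\mathcal T$, consecutive marks in one body are at most $\ell_0$ blocks apart. Each mark counted by $X_3$ therefore belongs to a marked triple of span at most $2\ell_0$. Step 1 gives

$$\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal T}X_3]\le CN\ell_0^2u^3.$$

For a two-mark body, $\eta_\pm^2\le C\log^4N\,(u+1/g_\pm)$. We sum over these bodies and take expectations on $\mathcal T$.

- The expected number of these bodies is at most $CN\ell_0u^2$, so the terms $u$ contribute at most $CN\ell_0u^3$.
- The terms $1/g_\pm$ in which the gap ends at a third mark contribute at most $CN\ell_0u^3\sum_{g\le n}1/g$.
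- The terms with $g_-=k_-$ or $g_+=n$ contribute at most $C\ell_0u^2\log N$.

Since $Nu\ge1$, it follows that

$$\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal T}X]\le CNu^3\log^6N.$$

**Step 5 (Combine the bounds).** Apply Jensen's inequality to (9), conditionally on $\mathcal T$:

$$S(H)\le-\log\mathbb Q(\mathcal T)+\frac{\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal T}X]}{\mathbb Q(\mathcal T)}\le2N^{-3}+CNu^3\log^6N.$$

The first term is absorbed because $u\ge1/N$. Applying the same estimate to the inverted field bounds $-S(H)$. This proves Theorem 3.3. ∎

### A.5 Proof of the upper bounds in the contact rule

Take the motif sites as the sites of interest. Take as joints all free blocks disjoint from the motif intervals.

**One site per motif.** Except with probability $CMe^{-c'm}$, every linker contains a joint. For such flags, each body has at most one site of interest, so the motif positions have the same law for both enantiomers. Hence

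$$|S|\le CMe^{h-c'm}\le e^{-cm},$$

where the last inequality uses $m\ge C\Gamma^3$.

**Two or three sites per motif.** On each side of each motif interval, take the nearest $\lfloor m/(4b)\rfloor$ whole blocks as a window. These windows are disjoint. By the Chernoff and Hoeffding inequalities, with $\mathbb P_L$-probability at least $1-e^{-h}/m$, every window $I$ has:

- a free block within $C\Gamma$ blocks of its motif;
- $J(I)\ge cm$;
- $|w(I)|\le C\sqrt{m\Gamma}$.

The probability of this event under $Z_L^{-1}e^{-H}\mathbb P_L$ is at least $1-1/m$. On it, Lemma A.2 applies with $\lambda=C\Gamma$ and

$$\eta_\pm=\eta=C\Gamma^{3/2}m^{-1/2}\le1/8.$$

Change measure as in Step 3 of A.4. This gives

$$\frac{Z_D}{Z_L}\ge\Big(1-\frac1m\Big)(1-4\eta^2)^M\quad(j=2),\qquad\frac{Z_D}{Z_L}\ge\Big(1-\frac1m\Big)(1-4\eta)^M\quad(j=3).$$

Take logarithms, and repeat the argument for the inverted receptor. ∎

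### A.6 Proofs of sharpness

Use the flexible chain of Section 4. The laboratory difference vectors of distinct residues are independent. The displacement of a whole residue is isotropic, has length at most $1$, and has the same law for both enantiomers. A sum of $m$ such displacements has a real characteristic function, whose value at $k$ is at least $1-m|k|^2/6$.

**Lower bounds in Theorem 3.6.** Let $x',x''$ be the sites $z_1,z_2$ of one residue. Let $y,y'$ be the sites $z_0$ of two residues on either side of it, each separated from it by $m$ residues. Place these after the first $m$ residues of the chain. Put

$$\Phi=\alpha_1e_1\cdot(x'-y)+\alpha_2e_2\cdot(x''-x')+\alpha_3e_3\cdot(y'-x''),\qquad e^{-H}=1+\tfrac12\sin\Phi.$$

Take $\alpha_1=\alpha_3=m^{-1/2}$ and $\alpha_2=\alpha_*$. Independence gives $\mathbb E_Le^{i\Phi}=\rho\chi$ and $\mathbb E_De^{i\Phi}=\rho\bar\chi$, with $\rho\ge1/4$. By (1),

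$$|Z_L-Z_D|=\rho\,|\operatorname{Im}\chi|\ge c/m.$$

For $j=3$, replace $y$ by the site $z_0$ of the middle residue and take $\alpha_1=\alpha_*$. For $j=4$, also replace $y'$ by its site $z_3$ and take $\alpha_3=\alpha_*$. These choices give the lower bounds $c/\sqrt m$ and $c$. ∎

**Proof of Theorem 3.4.** We construct a random field whose averaged Boltzmann weight factorizes along the chain.

**Step 1 (The field on one segment).** Fix a small $\delta\in(0,1/3)$. Put $m=\lfloor\delta/u\rfloor$, $\tau=u/2$, and

$$k_1=\sqrt u\,e_1,\qquad k_2=\alpha_*e_2,\qquad k_3=\sqrt u\,e_3.$$

Divide a segment of $3m$ residues into consecutive groups $G_1,G_2,G_3$ of equal size. Write $x_i,x_i',x_i''$ for the sites $z_0,z_1,z_2$ of residue $i$. Assign the following Boltzmann factors:

$$\begin{aligned}
i\in G_1:&\quad1+\tau\cos(-k_1\cdot x_i+\beta_1),\\
i\in G_2:&\quad\big[1+\tau\cos((k_1-k_2)\cdot x_i'+\omega_i)\big]\big[1+\tau\cos((k_2-k_3)\cdot x_i''-\omega_i+\beta_2)\big],\\
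i\in G_3:&\quad1+\tau\cos(k_3\cdot x_i+\beta_3).
\end{aligned}$$

For every choice of phases, these factors define a field of strength $u$.

Take the $\omega_i$ independent and uniform. Independently of them, give $(\beta_1,\beta_2,\beta_3)$ the density $1+\cos(\beta_1+\beta_2+\beta_3+\beta_0)$ with respect to the uniform law. The constant $\beta_0$ will be chosen below.

**Step 2 (Average over the phases).** Averaging over $\omega_i$ turns the factor of residue $i\in G_2$ into

$$1+\tfrac12\tau^2\cos\big((k_1-k_2)\cdot x_i'+(k_2-k_3)\cdot x_i''+\beta_2\big).$$

Let $a_l$ and $c_l$ be the coefficients of $1$ and $e^{i\beta_l}$ in the resulting product over $G_l$. The fully averaged weight of the segment is

$$a_1a_2a_3+\operatorname{Re}\big(e^{-i\beta_0}c_1c_2c_3\big).\tag{10}$$

It is translation invariant, because $-k_1+(k_1-k_3)+k_3=0$. Let $\zeta_\sigma$ be its expectation. Then $1/C\le\zeta_\sigma\le C$.

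**Step 3 (Extract the chiral term).** Let $y$ and $y'$ be the start and end of $G_2$. Write $c_1=e^{-ik_1\cdot y}\tilde c_1$ and $c_3=e^{ik_3\cdot y'}\tilde c_3$.

The variables $\tilde c_1$ and $\tilde c_3$ depend only on whole-residue displacements in $G_1$ and $G_3$. They are independent of each other and of the difference vectors in $G_2$. Their means $\kappa_1,\kappa_3$ do not depend on the enantiomer.

In each of these means, the term linear in $\tau$ is at least $m\tau/4$, and the remaining terms are $O(\delta^3)$. Thus $|\kappa_1|,|\kappa_3|\ge c\delta$, provided that $\delta$ and then $u_0$ are small.

Since $m\tau^2=O(u)$, and only odd orders contribute to $c_2$,

$$c_2=\frac{\tau^2}4\sum_{r\in G_2}e^{i((k_1-k_2)\cdot x_r'+(k_2-k_3)\cdot x_r'')}+O(u^3).$$

After multiplication by $e^{-ik_1\cdot y+ik_3\cdot y'}$, the phase of the $r$th term is

$$k_1\cdot(x_r'-y)+k_2\cdot(x_r''-x_r')+k_3\cdot(y'-x_r'').$$

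The L-expectation of this exponential is $\rho_r\,\chi(\sqrt u,\alpha_*,\sqrt u)$, with $\rho_r\ge1/4$ real. Its D-expectation is the conjugate. By (1), for small $u_0$,

$$\big|\mathbb E_L(c_1c_2c_3)-\mathbb E_D(c_1c_2c_3)\big|\ge c\,\delta^2\tau^2m\,u-Cu^3\ge c'u^2.$$

Choose $\beta_0$ to be either the argument of this difference or that argument plus $\pi$. The first term in (10) does not depend on $\beta_0$. Hence one of these two choices gives $|\zeta_L-\zeta_D|\ge c'u^2$.

**Step 4 (Repeat along the chain).** Use independent phases on $\lfloor N/(3m)\rfloor$ disjoint segments, and put $V=0$ on the remaining sites. By translation invariance of (10) and independence, the phase-averaged partition functions are

$$\overline Z_\sigma=\zeta_\sigma^{\lfloor N/(3m)\rfloor}.$$

Therefore $|\log(\overline Z_L/\overline Z_D)|\ge cNu^3$. A uniform bound on $Z_L/Z_D$ would pass to the average, so some choice of phases has $|S|\ge cNu^3$. Invert this field if necessary to make $S$ positive. ∎

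### A.7 Proof of backbone flexibility

Place the origin of each frame at its $\mathrm C_\alpha$ atom. The motion of one residue has the form

$$g(\phi,\psi)=a_1(\phi)\,a_2(\psi)\,g_* .$$

Here $a_1$ and $a_2$ are rotations about two distinct axes through the origin, and $g_*$ is a fixed motion with nonzero translation.

**Step 1 (Six residues fill an open set).** We use the usual rank argument for accessibility. Write $\vartheta_i=(\phi_i,\psi_i)$. Let $\mathcal V_k(\vartheta_1,\dots,\vartheta_k)\subset\mathfrak{se}(3)$ be the image of the right-trivialized differential of $g(\vartheta_1)\cdots g(\vartheta_k)$. By analyticity, its maximal dimension $r_k$ is attained on an open dense set of full measure.

The space $\mathcal V_{k+1}(\vartheta_1,\dots,\vartheta_{k+1})$ contains both

$$\mathcal V_k(\vartheta_1,\dots,\vartheta_k)\qquad\text{and}\qquad\operatorname{Ad}_{g(\vartheta_1)}\mathcal V_k(\vartheta_2,\dots,\vartheta_{k+1}).$$

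If $r_{k+1}=r_k$, these two spaces agree generically. Iterating this identity $k$ times relates the values of $\mathcal V_k$ on two disjoint sets of variables. Hence $\mathcal V_k$ is generically a constant space $\mathcal V$, invariant under every $\operatorname{Ad}_{g(\vartheta)}$.

The group generated by the $g(\vartheta)$ contains the rotations about both axes, and hence $SO(3)$. It also contains a nonzero translation, so it equals $SE(3)$. Thus $\mathcal V$ is an ideal of $\mathfrak{se}(3)$ containing an infinitesimal rotation, which forces $\mathcal V=\mathfrak{se}(3)$.

Consequently $r_k$ increases strictly until it reaches $6$, and $r_6=6$. For each word $\mathsf w$ of six residue types, the product map is a submersion somewhere in the prescribed open set of torsions. The law of its motion therefore dominates a multiple of Haar measure on a set $g_{\mathsf w}\mathcal U$, where

$$\mathcal U=\{(t,R):|t|<\delta,\ \operatorname{angle}(R)<\delta\}.$$

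There are finitely many words, so $\delta$ and the multiple can be chosen uniformly.

**Step 2 (Long products contain a fixed set).** Consider a product of $k$ sets of the form $g_{\mathsf w}\mathcal U$. Balls around the identity in $SO(3)$ are invariant under conjugation. So any $k_0=\lceil\pi/\delta\rceil+1$ consecutive factors can produce any prescribed orientation.

First set the translations in $\mathcal U$ to zero. Reserve the last $k_0$ factors for producing the desired final orientation. Split the others into $O(\sqrt k)$ groups, each of length comparable to $\sqrt k$.

In each group, use the first $k_0$ factors to orient the displacement of the remaining factors. Choose it to have nonpositive inner product with the sum of the earlier such displacements. These displacements then sum to a vector of length $O(k^{3/4})$. The orienting factors contribute a further $O(\sqrt k)$.

Now keep all rotations fixed and vary the translations in $\mathcal U$. The endpoint fills a ball of radius $k\delta$ around its previous value. For large $k$, independently of the words, the product therefore contains

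$$\{(t,R):|t|\le1,\ R\in SO(3)\}.$$

**Step 3 (Obtain a density bound).** A convolution of at least two indicators of bounded open sets is continuous, and it is positive on their product. It therefore has a positive minimum on the compact set in Step 2. Only finitely many words of length $b=6k$ occur. Assumption 3.1 follows, with any smooth radial probability density $\nu$ supported in the unit ball and a sufficiently small $\varepsilon$. ∎
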